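# UNIFORM CONVERGENCE OF THE FEM FOR PLANE ELLIPTIC SYSTEMS ON DEGENERATE TRIANGULATIONS. APPLICATIONS TO STATE CONSTRAINED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear finite elements for strongly monotone elliptic systems with bounded measurable coefficients in a simply connected polygon. Dirichlet and Neumann conditions are considered. On an arbitrary triangulation, we bound the $L^\infty$ error by $C\kappa_h^\gamma$ times the best approximation error in $W^{1,p}$, $2<p<\infty$. Here $\kappa_h$ is the least condition number of the stiffness matrix of the Laplacian relative to a graph Laplacian with nonnegative edge weights. It is bounded under the maximum angle condition, and it equals one for the Dirichlet problem on Delaunay triangulations. We obtain $\gamma=1/2$ in general and $\gamma=1/4$ under pointwise strong monotonicity, and the exponent $1/4$ is sharp. The example that proves this also shows that the circumradius condition, which gives convergence in energy, does not give uniform convergence, even for $-\Delta y=1$. The results are applied to control problems with pointwise state constraints.

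*Mathematics Subject Classification.* 65N30, 65N12, 35J47, 49M25.

*Key words and phrases.* Elliptic systems, uniform error estimates, maximum angle condition, Delaunay triangulations, state constraints.

## 1. Introduction

The aim of this paper is to find out what must be required of a plane triangulation for the finite element method to converge uniformly. For the energy norm, it has been known since I. Babuška and A.K. Aziz [2] and P. Jamet [13] that small angles and triangles of very different sizes do no harm. It is even enough that the largest circumradius tends to zero; see K. Kobayashi and T. Tsuchiya [14]. The maximum norm, which is the one needed for pointwise state constraints, has been treated under much stronger hypotheses.

E. Casas and M. Mateos [6] proved uniform convergence for scalar semilinear equations with $W^{1,p}$ solutions, and deduced from it the convergence of discretized state constrained control problems. Their triangulations satisfy a regularity assumption and an inverse assumption. For discontinuous coefficients they must also be of nonnegative type for the operator, so that a discrete maximum principle holds.

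We show that, in a simply connected polygon, these three hypotheses can be replaced by a bound on one number $\kappa_h$, which does not depend on the operator. For strongly monotone systems with Lipschitz principal part, and for every triangulation, we prove

$$\|y-y_h\|_{L^\infty(\Omega)}\le C\kappa_h^{\gamma}\inf_{\chi\in V_h}\|y-\chi\|_{W^{1,p}(\Omega)},\qquad 2<p<\infty .$$

Here $\gamma=1/2$, and $\gamma=1/4$ if the strong monotonicity holds pointwise. Plane elasticity with bounded measurable moduli is included. The number $\kappa_h$ is bounded under the maximum angle condition. It equals one for Delaunay triangulations, with a condition on the boundary edges in the Neumann case.

Some dependence on the mesh is unavoidable. We construct triangulations on which the discrete solution of $-\Delta y=1$ grows like $\kappa_h^{1/4}$. Their circumradii can be made to tend to zero, so that the method converges in $H^1$ while the discrete solutions are unbounded.

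The main difficulty is the lack of test functions. Truncation at a level is of no use for a general system, and ordinary cut-off functions are not stable on discs smaller than the long sides of nearby triangles. Our cut-off functions are built instead from the length metric induced by the discrete error itself. The argument is two-dimensional. Tetrahedra and elements of higher degree are not considered, and we do not know whether the exponent $1/2$ is sharp.

The paper is organized in two parts. Section 2 contains the cut-off construction, the error estimates and the example of divergence. In Section 3 we treat distributed and boundary control problems.

## 2. Error estimates in the discretization of elliptic systems

The classical uniform estimates are proved on quasi-uniform or mildly graded triangulations; see R. Scott [19], A. Demlow et al. [8] and, for systems, G. Dolzmann [10]. For measurable coefficients in the plane, a discrete Meyers estimate is available on quasi-uniform meshes [4, §8.6]. Another line of work, begun by P.G. Ciarlet and P.A. Raviart [7], uses sign conditions on the stiffness matrix. It gives Hölder bounds for scalar equations on regular meshes; see N.E. Aguilera and L.A. Caffarelli [1] and L. Diening, T. Scharle and E. Süli [9].

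Without mesh regularity, O. Gurel-Gurevich, D.C. Jerison and A. Nachmias [12] proved uniform convergence of discrete harmonic functions on orthodiagonal maps, where a maximum principle holds. N. Kopteva [15] showed that on anisotropic meshes the $L^\infty$ error need not be comparable to the $L^\infty$ interpolation error. We know of no earlier uniform estimate for systems on general maximum angle or Delaunay triangulations.

We now fix the notation and the hypotheses. Let $\Omega\subset\mathbb R^2$ be the interior of a simple closed polygon $\Gamma$. States take values in $\mathbb R^N$, $N\ge1$. We set $V=H^1_0(\Omega)^N$ in the Dirichlet case and $V=H^1(\Omega)^N$ in the Neumann case. The norm of $L^2(S)$ is written $\|\cdot\|_S$, and $\|\cdot\|=\|\cdot\|_\Omega$. Let

$$a(y,z)=\int_\Omega\big(A(x,\nabla y):\nabla z+a_0\,y\cdot z\big)\,dx .$$

The following assumptions hold throughout the paper.

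**(H1)** $A$ is a Carathéodory function with $A(x,0)=0$ and $|A(x,\xi)-A(x,\xi')|\le M|\xi-\xi'|$. The coefficient $a_0$ is measurable and $0\le a_0\le M$.

**(H2)** There is $\lambda>0$ such that $a(y,y-z)-a(z,y-z)\ge\lambda\|y-z\|^2_{H^1(\Omega)}$ for all $y,z\in V$.

**(H3)** $f:\Omega\times\mathbb R^N\to\mathbb R^N$ is a Carathéodory function with $f(\cdot,0)\in L^2(\Omega)$. For some $\phi\in L^2(\Omega)$ and $\nu\ge0$,

$$(f(x,y)-f(x,z))\cdot(y-z)\le0,\qquad |f(x,y)-f(x,z)|\le\phi(x)(1+|y|+|z|)^\nu|y-z| .$$

By Korn's inequality, (H2) holds for linear elasticity, provided that $a_0\not\equiv0$ in the Neumann case. The next assumption, which holds for scalar linear uniformly elliptic equations, is used only where stated.

**(H4)** $(A(x,\xi)-A(x,\xi')):(\xi-\xi')\ge\lambda|\xi-\xi'|^2$ for all $\xi,\xi'$ and a.e. $x$.

For $f_0\in V'$, the state $y\in V$ is defined by

$$a(y,z)=\int_\Omega f(x,y)\cdot z\,dx+\langle f_0,z\rangle\qquad\forall z\in V.\tag{1}$$

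Let $\mathcal T_h$ be any conforming triangulation of $\bar\Omega$ by closed triangles. We denote by $h$ the largest diameter and by $R_h$ the largest circumradius of its elements. Let $V_h\subset V$ be the space of continuous piecewise linear functions and $\Pi_h$ the Lagrange interpolation operator. The discrete state $y_h\in V_h$ is defined by

$$a(y_h,z_h)=\int_\Omega f(x,y_h)\cdot z_h\,dx+\langle f_0,z_h\rangle\qquad\forall z_h\in V_h.\tag{2}$$

Since $H^1(\Omega)\subset L^q(\Omega)$ for all $q<\infty$, the operator in (1) is strongly monotone and Lipschitz on bounded subsets of $V$. Hence (1) and (2) have unique solutions, which are bounded in $H^1(\Omega)$ in terms of $\|f_0\|_{V'}$, and Céa's lemma holds:

$$\|y-y_h\|_{H^1(\Omega)}\le C\inf_{\chi\in V_h}\|y-\chi\|_{H^1(\Omega)}.\tag{3}$$

For an edge $e$, let $\delta_ev$ be the difference of the values of $v$ at its endpoints.

**Definition 1.** We denote by $\kappa_h$ the least number $\kappa\ge1$ for which there are weights $c_e\ge0$ such that

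$$\|\nabla v\|^2\le\sum_ec_e|\delta_ev|^2\le\kappa\|\nabla v\|^2\qquad\forall v\in V_h.\tag{4}$$

Such numbers exist by the next lemma, and there is a least one by compactness. Comparisons of this kind are used in preconditioning; see E.G. Boman, B. Hendrickson and S. Vavasis [3].

**Lemma 1.** *(i) If $\theta_T$ is the largest angle of $T$, then $\kappa_h\le4\max_T\sin^{-2}\theta_T$.*

*(ii) Suppose that $\mathcal T_h$ is Delaunay, that is, the two angles opposite each interior edge add up to at most $\pi$. In the Neumann case, suppose also that the angles opposite boundary edges are at most $\pi/2$. Then $\kappa_h=1$.*

*Proof.* (i) Let $\tau_1,\tau_2$ be unit vectors along the two edges that form the angle $\theta_T$. Then

$$(1-|\cos\theta_T|)|\xi|^2\le(\xi\cdot\tau_1)^2+(\xi\cdot\tau_2)^2\le(1+|\cos\theta_T|)|\xi|^2 .$$

Give each of these edges the weight $|T|\,|e|^{-2}(1-|\cos\theta_T|)^{-1}$ and add over $T$.

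(ii) We have $\|\nabla v\|^2=\sum_ec_e|\delta_ev|^2$, where $2c_e$ is the sum of the cotangents of the angles opposite $e$. These weights are nonnegative, except possibly on Dirichlet edges, where $\delta_ev=0$. □

Since $\theta_T\ge\pi/3$, the maximum angle condition $\theta_T\le\theta<\pi$ gives $\kappa_h\le C$ and also $R_h\le Ch$. We will use the following result of [14]: for every triangle $T$ with circumradius $R_T\le1$,

$$\|z-\Pi_hz\|_{W^{1,p}(T)}\le C_pR_T|z|_{W^{2,p}(T)},\qquad1\le p\le\infty.\tag{5}$$

### 2.1. Cut-off functions

In this subsection $w$ is an arbitrary element of $V_h$, and no equation is involved. The length metric used below is a familiar tool in the theory of minimal discs; see A. Lytchak and S. Wenger [17].

**Lemma 2.** *There is $C_0\ge1$, depending only on $\Omega$, with the following property. If $\psi:\bar\Omega\to\mathbb R$ is Lipschitz, and affine on a segment $[P,P']\subset\bar\Omega$, then $|\psi(P')-\psi(P)|\le C_0\|\nabla\psi\|$.*

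*Proof.* Subtract the mean of $\psi$ and extend it to a Lipschitz function with $\|\nabla\psi\|_{\mathbb R^2}\le C\|\nabla\psi\|$. Let $Q$ be a square with side $[P,P']$. By the trace and Poincaré inequalities, the mean values of $\psi$ on the two halves of this side differ by at most $C\|\nabla\psi\|_Q$. By scaling, this constant does not depend on the size of $Q$. The difference of the two means is $\frac12(\psi(P')-\psi(P))$. □

We choose a connected base set $Z$. In the Dirichlet case, $Z=\Gamma$. In the Neumann case we fix a closed square in $\Omega$ with sides parallel to the axes. We take for $Z$ a horizontal cross-section of it on which $\|w\|_{H^1(Z)}\le C\|w\|_{H^1(\Omega)}$, which exists by Fubini's theorem. In both cases,

$$\max_Z|w|\le C\|w\|_{H^1(\Omega)},\qquad\|\psi\|_{H^1(\Omega)}\le C\|\nabla\psi\|\ \text{ if }\psi=0\text{ on }Z,\tag{6}$$

with constants depending only on $\Omega$.

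The *$w$-length* of a polygonal path $\sigma$ in $\bar\Omega$ is the length of the curve $w\circ\sigma$ in $\mathbb R^N$. Let $\rho(x,x')$ be the infimum of the $w$-lengths of the paths from $x$ to $x'$, and put

$$d(x)=\inf_{x'\in Z}\rho(x,x').$$

Then $\rho$ is a pseudometric and

$$|w(x)-w(x')|\le\rho(x,x'),\quad\text{with equality if }x,x'\text{ lie in the same triangle}.\tag{7}$$

Therefore $d$ and $\rho(P,\cdot)$ are Lipschitz functions whose gradients are bounded a.e. by $|\nabla w|$. Moreover,

$$|w(x)|\le\max_Z|w|+d(x).\tag{8}$$

Fix $x_0\in\bar\Omega$. For $0\le t<d(x_0)$, let $D_t$ be the connected component of $\{d>t\}$ that contains $x_0$. Topological notions are relative to $\bar\Omega$. The sets $D_t$ are open and decrease with $t$, and $d=t$ on $\partial D_t$.

**Lemma 3.** *Let $0\le t\le b$, $\omega>0$ and $b+5\omega<d(x_0)$. Set $\Sigma=D_t\cap\{b<d<b+5\omega\}$ and suppose that $C_0\|\nabla w\|_\Sigma<\omega$. Then:*

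*(i) There are $s\in(b,b+\omega)$ and $\bar w\in\mathbb R^N$ such that $|w-\bar w|\le6\omega$ on $D_s\cap\Sigma$.*

*(ii) If a triangle $T$ contains a point $P\in D_t$ with $b+\omega\le d(P)\le b+4\omega$, then $|d-d(P)|<\omega$ on $T$.*

*Proof.* (i) We first check that $\partial D_s$ is connected. For $s'>0$, every point of $\{d<s'\}$ is joined to $Z$ within this set, so the set is connected. Hence $\{d\le s\}=\bigcap_{s'>s}\overline{\{d<s'\}}$ is connected. The closure of every component of $\{d>s\}$ meets $\{d\le s\}$, so $\bar\Omega\setminus D_s$ is connected too.

Now $\bar\Omega$ is homeomorphic to a closed disc, and is therefore unicoherent [16]: two closed connected sets that cover it have connected intersection. Applied to $\overline{D_s}$ and $\bar\Omega\setminus D_s$, this shows that $\partial D_s$ is connected.

For $s>t$ we have $\partial D_s\subset D_t\cap\{d=s\}$. The diameter of a connected set does not exceed its Hausdorff measure $\mathcal H^1$, so

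$$\operatorname{diam}w(\partial D_s)\le\ell(s):=\sum_T|\nabla w_{|T}|\;\mathcal H^1\big(T\cap D_t\cap\{d=s\}\big).$$

By the coarea formula,

$$\int_b^{b+\omega}\ell(s)\,ds\le\int_\Sigma|\nabla w|\,|\nabla d|\,dx\le\|\nabla w\|_\Sigma^2<\omega^2 .$$

Choose $s\in(b,b+\omega)$ with $\ell(s)\le\omega$, and let $\bar w$ be a value of $w$ on $\partial D_s$. A path from $Z$ to $x\in D_s$ meets $\partial D_s$ at some point $x'$. Its $w$-length is therefore at least

$$s+|w(x)-w(x')|\ge s+|w(x)-\bar w|-\omega .$$

Taking the infimum gives $|w(x)-\bar w|\le d(x)-s+\omega$, and (i) follows.

(ii) By (7), it is enough to prove that $|w-w(P)|<\omega$ on $T$. If this fails, there is $P'\in T$ with $|w(P')-w(P)|=\omega$. The function $\psi=\min\{\rho(P,\cdot),\omega\}$ equals $|w-w(P)|$ on $[P,P']$, so it is affine there and goes from $0$ to $\omega$.

The set $U=\{\rho(P,\cdot)<\omega\}$ is connected and contains $P$, and $|d-d(P)|<\omega$ on it. Hence $U\subset\Sigma$. Since $\nabla\psi=0$ a.e. outside $U$, Lemma 2 gives $\omega\le C_0\|\nabla w\|_\Sigma$, a contradiction. □

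The next lemma is the main step. It cuts $w$ off across a band in which both $w$ and the new function have little energy.

**Lemma 4.** *Let $t\ge0$, $E>0$ and an integer $m\ge1$ satisfy*

$$t':=t+20C_0\sqrt m\,E<d(x_0),\qquad\|\nabla w\|_{D_t}\le E .$$

*Let $z\in V_h$ be such that $z-w$ is constant on $D_t$. Then there are $v\in V_h$ and two unions of triangles $I,B\subset D_t$, with disjoint interiors, such that $D_{t'}\subset I$, $v-w$ is constant on $I$, $v=0$ outside $I\cup B$, and*

$$\|\nabla w\|_B\le\sqrt{\frac2m}\,E,\qquad\|\nabla v\|_B\le10\sqrt{\frac{\kappa_h}m}\,\|\nabla z\|,\qquad|I\cup B|\le C_qm^{-q}\quad\forall q\ge1.\tag{9}$$

*The constant $C_q$ depends only on $\Omega$ and $q$.*

*Proof.* 1.- *Choice of the band.* Set $\omega=2C_0E/\sqrt m$, so that $t'=t+10m\omega$. For $0\le j<m$ let

$$b_j=t+5(m+j)\omega,\qquad\Sigma_j=D_t\cap\{b_j<d<b_j+5\omega\}.$$

These sets are disjoint. Hence the set $\mathcal J$ of indices with $\|\nabla w\|^2_{\Sigma_j}\le2E^2/m$ has at least $m/2$ elements. For $j\in\mathcal J$, Lemma 3 applies and provides $s_j$ and $\bar w_j$.

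Let $\zeta$ be the continuous function that vanishes outside $[2,5]$, equals $1$ on $[3,4]$ and is affine on $[2,3]$ and $[4,5]$. Define

$$g_j=\zeta\Big(\frac{d-b_j}\omega\Big)(w-\bar w_j)\ \text{ in }D_{s_j},\qquad g_j=0\ \text{ elsewhere}.$$

This function is Lipschitz, because it vanishes near $\partial D_{s_j}$. It is zero outside $\Sigma_j$, and in particular on $Z$, so $\Pi_hg_j\in V_h$.

Parametrize an edge $e$ affinely by $[0,1]$. Along it, $|w'|=|\delta_ew|$ and $|d'|\le|\delta_ew|$. By Lemma 3(i), $|g_j'|\le7|\delta_ew|$ a.e. on $e\cap\Sigma_j$, while $g_j'=0$ a.e. on the rest of $e$. If $e$ meets the open set $D_t$, then $\delta_ew=\delta_ez$. Otherwise all the $g_j$ vanish on $e$. Since the $\Sigma_j$ are disjoint, we obtain for every edge

$$\sum_{j\in\mathcal J}|\delta_eg_j|\le7|\delta_ez| .$$

Using both inequalities of (4),

$$\sum_{j\in\mathcal J}\|\nabla\Pi_hg_j\|^2\le\sum_ec_e\sum_{j\in\mathcal J}|\delta_eg_j|^2\le49\kappa_h\|\nabla z\|^2 .$$

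We fix $j\in\mathcal J$ with $\|\nabla\Pi_hg_j\|^2\le98\kappa_h\|\nabla z\|^2/m$ and drop the index.

2.- *Construction of $v$.* Let $\tilde\zeta=\zeta$ on $(-\infty,4]$ and $\tilde\zeta=1$ on $[4,\infty)$. Define $\tilde g$ in the same way as $g$, with $\tilde\zeta$ in place of $\zeta$, and set $v=\Pi_h\tilde g\in V_h$. Call a triangle *active* if it contains a point of $D_s$ where $d>b+2\omega$. On the other triangles $v=0$.

Every active triangle $T$ lies in $D_s\cap\{d>b+\omega\}$. This is clear by connectedness if $d>b+2\omega$ on all of $T$. If not, follow a segment in $T$ from the given point up to the first point $P$ where $d=b+2\omega$. Then $P\in D_s\subset D_t$, and Lemma 3(ii) gives $d>b+\omega>s$ on $T$. Again $T\subset D_s$ by connectedness.

Let $I$ be the union of the active triangles on which $d\ge b+3\omega$, and let $B$ be the union of the remaining active triangles. On $I$ we have $v=w-\bar w$. By Lemma 3(ii), $d<b+4\omega$ on $B$. Hence $B\subset\Sigma$ and $v=\Pi_hg$ on $B$, which proves the first two inequalities of (9). Since $t'\ge b+5\omega$, a triangle that meets $D_{t'}$ is active and is not contained in $B$. Thus $D_{t'}\subset I$.

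3.- *Measure of the support.* Let $\psi=d-t$ in $D_t$ and $\psi=0$ elsewhere. This Lipschitz function vanishes on $Z$, and $\|\nabla\psi\|\le E$. On $I\cup B$ we have $\psi\ge5m\omega\ge\sqrt m\,E$. By (6) and Sobolev's inequality,

$$|I\cup B|\,m^qE^{2q}\le\int_\Omega\psi^{2q}\,dx\le C_qE^{2q}.\qquad\square$$

### 2.2. Dirichlet and Neumann problems

We now iterate Lemma 4. The scheme combines the level iteration of G. Stampacchia [20] with the energy decay behind C.B. Morrey's theorem on plane systems [18] and K.-O. Widman's hole filling [21].

**Theorem 1.** *Assume (H1)–(H3). Let $y$ and $y_h$ be the solutions of (1) and (2), and suppose that $y\in W^{1,p}(\Omega)$ with $2<p<\infty$. Then, for every triangulation,*

$$\|y-y_h\|_{L^\infty(\Omega)}\le C\kappa_h^\gamma\inf_{\chi\in V_h}\|y-\chi\|_{W^{1,p}(\Omega)}\tag{10}$$

*with $\gamma=1/2$. If (H4) also holds, then (10) is true with $\gamma=1/4$. The constant $C$ depends only on $\Omega$, $N$, $p$, the data of the hypotheses and a bound for $\|f_0\|_{V'}$.*

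*Proof.* Fix $\chi\in V_h$ and set

$$w=y_h-\chi,\qquad E_0=\|y-\chi\|_{W^{1,p}(\Omega)}+\|w\|_{H^1(\Omega)} .$$

We may suppose that $E_0>0$. By (3), $E_0\le C\|y-\chi\|_{W^{1,p}(\Omega)}$. In view of (6), (8) and the embedding $W^{1,p}(\Omega)\subset L^\infty(\Omega)$, it suffices to show that $d\le C\kappa_h^\gamma E_0$.

Put $\tilde A(x,\xi)=A(x,\nabla\chi+\xi)-A(x,\nabla\chi)$ and $\alpha=\frac12-\frac1p$. Subtracting (1) and (2), we get for $v\in V_h$

$$\begin{aligned}\int_\Omega\tilde A(x,\nabla w):\nabla v\,dx={}&\int_\Omega\big(A(x,\nabla y)-A(x,\nabla\chi)\big):\nabla v\,dx\\&+\int_\Omega\big(a_0(y-y_h)+f(x,y_h)-f(x,y)\big)\cdot v\,dx .\end{aligned}$$

Suppose that $v=0$ outside a set $S$. The first term on the right is at most $CE_0|S|^\alpha\|\nabla v\|$. By Hölder's inequality, the second is at most

$$\big\|M+|\phi|\big\|\;\big\|(1+|y|+|y_h|)^\nu\big\|_{L^{3p}}\|y-y_h\|_{L^{3p}}\|v\|_{L^{3p}}|S|^\alpha\le CE_0|S|^\alpha\|v\|_{H^1(\Omega)} .$$

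Take $q=2/\alpha$ in (9). Every function $v$ given by Lemma 4 vanishes on $Z$, so by (6) it satisfies

$$\int_\Omega\tilde A(x,\nabla w):\nabla v\,dx\le CE_0\,m^{-2}\|\nabla v\|.\tag{11}$$

Let $m_0\ge1$ be an integer, to be chosen below, and define

$$m_k=2^km_0,\qquad E_k=2^{-k}E_0,\qquad t_0=0,\qquad t_{k+1}=t_k+20C_0\sqrt{m_k}\,E_k .$$

Then $E_0/m_k=E_k/m_0$, and $t_k$ increases to a limit $t_\infty\le70C_0\sqrt{m_0}\,E_0$. Suppose that $d(x_0)>t_\infty$ for some $x_0$. We will prove that

$$\|\nabla w\|_{D_{t_k}}\le E_k\qquad\forall k\ge0.\tag{12}$$

Lemma 4 then gives $|D_{t_\infty}|\le|D_{t_{k+1}}|\le Cm_k^{-q}\to0$. This is impossible, because $D_{t_\infty}$ is open and nonempty. Hence $d\le t_\infty$ in $\bar\Omega$. It remains to prove (12) for some $m_0\le C\kappa_h^{2\gamma}$.

*General case.* We construct $z_k\in V_h$ such that $z_k-w$ is constant on $D_{t_k}$ and $\|\nabla z_k\|\le E_k$. This implies (12). Take $z_0=w$. Given $z_k$, let $v,I,B$ be provided by Lemma 4 for $t_k,E_k,m_k,z_k$.

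We have $M\|v\|^2\le C|I\cup B|^{1/2}\|v\|^2_{H^1(\Omega)}$. By (9), this is at most $\frac\lambda2\|v\|^2_{H^1(\Omega)}$ once $m_0$ exceeds a constant. Then (H2), applied to $\chi+v$ and $\chi$, yields

$$\begin{aligned}\frac\lambda2\|\nabla v\|^2&\le\int_\Omega\tilde A(x,\nabla v):\nabla v\,dx\\&=\int_\Omega\tilde A(x,\nabla w):\nabla v\,dx+\int_B\big(\tilde A(x,\nabla v)-\tilde A(x,\nabla w)\big):\nabla v\,dx .\end{aligned}$$

From (9) and (11) we deduce

$$\|\nabla v\|\le C\big(E_0m_k^{-2}+\|\nabla v\|_B+\|\nabla w\|_B\big)\le C\sqrt{\kappa_h/m_0}\;E_k .$$

If $m_0$ is a sufficiently large multiple of $\kappa_h$, rounded up, the last expression is at most $E_{k+1}$. We can then take $z_{k+1}=v$.

*Case where (H4) holds.* Inequality (12) is true for $k=0$. Assume it for $k$, and apply Lemma 4 with $t_k,E_k,m_k$ and $z=w$. Now

$$\|\nabla v\|_B\le10\sqrt{\kappa_h/m_k}\,E_0,\qquad\|\nabla v\|\le11\sqrt{\kappa_h}\,E_0 .$$

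Since $\nabla v=\nabla w$ on $I$, (H4), (11) and (9) give

$$\begin{aligned}\lambda\|\nabla w\|_I^2&\le\int_\Omega\tilde A(x,\nabla w):\nabla v\,dx+M\|\nabla w\|_B\|\nabla v\|_B\\&\le C\sqrt{\kappa_h}\Big(\frac{E_0^2}{m_k^2}+\frac{E_kE_0}{m_k}\Big)\le C\frac{\sqrt{\kappa_h}}{m_0}E_k^2 .\end{aligned}$$

If $m_0$ is a sufficiently large multiple of $\sqrt{\kappa_h}$, rounded up, then $\|\nabla w\|_I\le E_{k+1}$. As $D_{t_{k+1}}\subset I$, the induction is complete. □

The regularity needed in Theorem 1 follows from the classical higher integrability theory. We recall the argument in our setting.

**Lemma 5.** *Suppose that, for some $p_0\in(2,\infty)$,*

$$\langle f_0,z\rangle=\int_\Omega(F_0\cdot z+F:\nabla z)\,dx,\qquad F_0,F\in L^{p_0}(\Omega).\tag{13}$$

*Then $y\in W^{1,p}(\Omega)$ for some $p\in(2,p_0]$ independent of $F_0$ and $F$. Its norm is bounded in terms of their $L^{p_0}$ norms.*

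*Proof.* The function $f(\cdot,y)-a_0y$ lies in $L^s(\Omega)$ for all $s<2$, so it also defines a functional of the form (13). Using (H2) as in the general case above, we find $G\in L^{p_0}(\Omega)$ such that

$$\|\nabla v\|\le C\|\nabla(y-v)\|_{\operatorname{supp}v}+\|G\|_{\operatorname{supp}v}$$

for every $v\in V$ whose support has small measure.

Take small concentric discs $B_r\subset B_s\subset B_{s'}\subset B_{2r}$, a cut-off function $\eta$ between $B_s$ and $B_{s'}$, and $v=\eta(y-\bar y)$. Here $\bar y=0$ if we are in the Dirichlet case and $B_{2r}\not\subset\Omega$. Otherwise $\bar y$ is the mean of $y$ on $\Omega\cap B_{2r}$. With all integrals restricted to $\Omega$, we obtain

$$\int_{B_s}|\nabla y|^2\le C\int_{B_{s'}\setminus B_s}|\nabla y|^2+C\int_{B_{2r}}\Big(\frac{|y-\bar y|^2}{(s'-s)^2}+G^2\Big).$$

Filling the hole and iterating on the radii gives Caccioppoli's inequality. The Sobolev–Poincaré inequality turns it into a reverse Hölder inequality for $|\nabla y|$, extended by zero. Gehring's lemma concludes the proof; see E. Giusti [11, Chapter 6]. □

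**Theorem 2.** *Assume (H1)–(H3) and (13). Consider a family of triangulations such that*

$$\sup_h\kappa_h<\infty\qquad\text{and}\qquad R_h\to0.\tag{14}$$

*Then $\|y-y_h\|_{L^\infty(\Omega)}\to0$. If moreover $y\in W^{2,p}(\Omega)$ with $2<p<\infty$, then, for $R_h\le1$,*

$$\|y-y_h\|_{L^\infty(\Omega)}\le CR_h|y|_{W^{2,p}(\Omega)}.$$

*Condition (14) holds under the maximum angle condition when $h\to0$, and for the Delaunay triangulations of Lemma 1(ii) when $R_h\to0$.*

*Proof.* Take $p$ as in Lemma 5. The smooth functions of $V$ are dense in $V\cap W^{1,p}(\Omega)$, so (5) shows that the infimum in (10) tends to zero. For the error estimate, take $\chi=\Pi_hy$ in (10). The last assertion follows from Lemma 1. □

The adjoint equation of a state constrained problem has a measure on the right-hand side, and we can treat it by duality. For scalar equations with $L^1$ data, J. Casado-Díaz et al. [5] obtained $W^{1,q}$ convergence under a diagonal dominance condition on the stiffness matrix.

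**Corollary 1.** *Suppose that $A$ is linear in $\xi$ and that (H1), (H2) and (14) hold. Given an $\mathbb R^N$-valued finite Borel measure $\mu$ on $\bar\Omega$, let $\varphi_h\in V_h$ satisfy $a(z_h,\varphi_h)=\int z_h\cdot d\mu$ for all $z_h\in V_h$. Then, for $1<q<2$,*

$$\|\varphi_h\|_{W^{1,q}(\Omega)}\le C|\mu|(\bar\Omega),$$

*and $\varphi_h$ converges weakly in $W^{1,q}(\Omega)$ to the solution defined by transposition.*

*Proof.* A continuous functional $f_0$ on $W^{1,q}(\Omega)$ has the form (13) with $p_0=q'$. Let $y$ and $y_h$ solve (1) and (2) with $f=0$. Then $\langle f_0,\varphi_h\rangle=\int y_h\cdot d\mu$. By Theorem 1, Lemma 5 and linearity, this is bounded by $C\|f_0\|_{(W^{1,q})'}|\mu|(\bar\Omega)$. By Theorem 2, it tends to $\int y\cdot d\mu$. □

### 2.3. An example of divergence

We now prove that the first condition in (14) cannot be omitted.

**Theorem 3.** *Consider the scalar problem $-\Delta y=1$ in $\Omega$, $y=0$ on $\Gamma$. For every $R>0$ there are $c,C>0$ such that, for every large integer $n$, some triangulation with at most $n+C$ vertices satisfies*

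$$R_h\le R,\qquad\kappa_h\le Cn^2,\qquad\|y_h\|_{L^\infty(\Omega)}\ge c\sqrt n .$$

*Consequently, the exponent $1/4$ in Theorem 1 cannot be lowered. Moreover, there is a sequence of triangulations with $R_h\to0$ for which $y_h\to y$ in $H^1(\Omega)$ and $\|y_h\|_{L^\infty(\Omega)}\to\infty$.*

*Proof.* 1.- *A sequence of nested triangles.* Let $\Delta_0=P_0P_1P_2$ be an element of a fixed triangulation of $\Omega$. For a large number $j_0$ and $0<\tau\le1/j_0$, set

$$\mu_j=j_0+\min\{j,\sqrt n\},\qquad\varepsilon_j=\tau\max\{2^{-j/2},n^{-2}\},\qquad M_j=(1+\varepsilon_j)\mu_j+\mu_{j+1}+\mu_{j+2}.$$

For a sequence $(v_j)$ of numbers or points, let

$$\Phi_j(v)=M_jv_{j+3}-(1+\varepsilon_j)\mu_jv_j-\mu_{j+1}v_{j+1}-\mu_{j+2}v_{j+2},\qquad0\le j\le n .$$

We define $P_3,\dots,P_{n+3}$ by $\Phi_j(P)=0$. Thus $P_{j+3}$ is a weighted barycenter of $\Delta_j=P_jP_{j+1}P_{j+2}$.

Put $\alpha_j=(1+\varepsilon_j)\mu_j/M_j$ and $\beta_j=\mu_{j+1}/M_j$. The increments $X_j=(v_{j+1}-v_j,\ v_{j+2}-v_{j+1})^T$ satisfy

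$$X_{j+1}=\mathsf A_jX_j+\begin{pmatrix}0\\ \Phi_j(v)/M_j\end{pmatrix},\qquad\mathsf A_j=\begin{pmatrix}0&1\\-\alpha_j&-\alpha_j-\beta_j\end{pmatrix}.\tag{15}$$

The sequences $\varepsilon_j$ and $\mu_{j+1}/\mu_j-1$ are monotone and lie in $[0,1/j_0]$. Hence $\alpha_j$ and $\beta_j$ are within $C/j_0$ of $1/3$, and their total variations are bounded independently of $n$ and $\tau$.

For $\alpha_j=\beta_j=1/3$, the eigenvalues of $\mathsf A_j$ are $(-1\pm i\sqrt2)/3$. We can therefore fix $j_0$ so that $\alpha_j\le1/2$ and $\mathsf A_j=\sqrt{\alpha_j}\,S_jO_jS_j^{-1}$, where $O_j$ is a rotation and $S_j$ depends smoothly on $(\alpha_j,\beta_j)$. The bound on the total variations controls the products of the norms of $S_{j+1}^{-1}S_j$ and of their inverses. It follows that

$$(\alpha_j\cdots\alpha_k)^{-1/2}\,\mathsf A_k\cdots\mathsf A_j\ \text{ and its inverse are bounded uniformly in }j\le k.\tag{16}$$

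In steps 1 to 3, constants are independent of $j$, $n$ and $\tau$. By (15) and (16), the angles of $\Delta_j$ are bounded below, and its diameter $r_j$ is at most $C2^{-j/2}$.

2.- *The triangulation.* For $0\le j\le n$, split $\Delta_j$ into three triangles by joining $P_{j+3}$ to its vertices. One of the three is $\Delta_{j+1}$. For $0\le j<n$ we have

$$\Phi_{j+1}(v)-\Phi_j(v)=M_{j+1}v_{j+4}+(1+\varepsilon_j)\mu_jv_j-(M_j+\mu_{j+3})v_{j+3}-\varepsilon_{j+1}\mu_{j+1}v_{j+1}.\tag{17}$$

The coefficients add up to zero, and the expression vanishes for $v=P$. So the segments $P_jP_{j+4}$ and $P_{j+1}P_{j+3}$ cross at an interior point. Hence the triangles $P_jP_{j+1}P_{j+3}$ and $P_{j+1}P_{j+3}P_{j+4}$ form a convex quadrilateral. We exchange its diagonal, replacing these two triangles by

$$G_j=P_jP_{j+1}P_{j+4},\qquad F_j=P_jP_{j+3}P_{j+4}.$$

The quadrilaterals have disjoint interiors. The result is a conforming triangulation of $\Delta_0$ with $n+1$ interior vertices and no new boundary vertex.

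By (17),

$$\frac{|F_j|}{|G_j|}=\frac{\varepsilon_{j+1}\mu_{j+1}}{M_j+\mu_{j+3}},$$

which is comparable to $\varepsilon_{j+1}$. All triangles other than the $F_j$ have angles bounded below, and we call them *regular*. The sides of $F_j$ are comparable to $r_j$, so its circumradius is at most $Cr_j/\varepsilon_{j+1}\le C/\tau$. No two of the $F_j$ share an edge, and none has an edge on $\partial\Delta_0$. Thus every edge belongs to a regular triangle.

3.- *The discrete solution in $\Delta_0$.* Let $W$ be the finite element space of this triangulation, with zero boundary values. For $v\in W$ write $v_j=v(P_j)$, so that $v_0=v_1=v_2=0$. The numbers $\Phi_j(v)$ can be prescribed freely and determine $v$. By induction on $j$,

$$\Phi_j(v)\ge0\ \text{ for all }j\quad\Longrightarrow\quad v\ge0.\tag{18}$$

Let $l$ be the affine function equal to $v$ on $G_j$. On $F_j$, the function $v-l$ vanishes on $P_jP_{j+4}$. By (17), its value at $P_{j+3}$ is $-(\Phi_{j+1}(v)-\Phi_j(v))/(M_j+\mu_{j+3})$. Therefore

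$$\frac{|\Phi_{j+1}(v)-\Phi_j(v)|^2}{\varepsilon_{j+1}\mu_j^2}\le C\|\nabla(v-l)\|^2_{F_j}\le C\|\nabla v\|^2_{F_j\cup G_j}.$$

From the definitions, $\sum_{j<n}\varepsilon_{j+1}\mu_j^2\le C\tau$. The Cauchy–Schwarz inequality gives

$$\max_j\Phi_j(v)-\min_j\Phi_j(v)\le C\sqrt\tau\,\|\nabla v\|_{\Delta_0}\qquad\forall v\in W.\tag{19}$$

Let $\psi\in W$ be defined by $\Phi_j(\psi)=1$ for all $j$. By (17), it is affine on each $F_j\cup G_j$. By (15) and (16), its increments are bounded by the convolution of $(1/M_j)$ with a geometrically decaying sequence. Hence

$$\|\nabla\psi\|^2_{\Delta_0}\le C\sum_j|\psi_{j+1}-\psi_j|^2\le C\sum_{j=0}^nM_j^{-2}\le C .$$

We have $\psi\ge0$ by (18). Also $\psi_3=1/M_0$, and $P_0P_2P_3$ is a triangle of the mesh, so $c\le\int_{\Delta_0}\psi\,dx\le C$. Finally, induction gives $\psi_j\ge\lfloor j/3\rfloor/\max_iM_i$, whence $\psi_{n+3}\ge c\sqrt n$.

Let $\vartheta\in W$ be the Galerkin solution of $-\Delta\vartheta=1$ in $\Delta_0$. Poincaré's inequality gives $\|\nabla\vartheta\|_{\Delta_0}\le C$. Testing with $\psi$ gives $\|\nabla\vartheta\|_{\Delta_0}\ge c$, and so

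$$\int_{\Delta_0}\vartheta\,dx=\|\nabla\vartheta\|^2_{\Delta_0}\ge c .$$

By (18), $\vartheta\le(\max_j\Phi_j(\vartheta))\,\psi$. Integrating, we find $\max_j\Phi_j(\vartheta)\ge c_1>0$. By (19), we can now fix $\tau$, independently of $n$, so that $\min_j\Phi_j(\vartheta)\ge c_1/2$. Using (18) again,

$$\vartheta\ge\frac{c_1}2\psi,\qquad\text{and hence}\qquad\max\vartheta\ge c\sqrt n .$$

4.- *Conclusion.* Refine the fixed triangulation of $\Omega$ a number $k$ of times by joining midpoints. Choose an element $T$ similar to $\Delta_0$ with ratio $2^{-k}$, and subdivide it as in step 2. For $k$ large, depending on $R$ but not on $n$, we have $R_h\le R$.

The space $V_h$ is the sum of the space before this subdivision and a copy of $W$ supported in $T$. These two spaces are orthogonal for the Dirichlet integral, because the functions of the first are affine on $T$. Therefore $y_h$ is the sum of a function independent of $n$ and a rescaled copy of $4^{-k}\vartheta$. This proves the lower bound for $y_h$.

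On every triangle the ratio of the squared diameter to the area is at most $Cn^2$, and every edge belongs to a regular triangle. Thus

$$c\sum_e|\delta_ev|^2\le\|\nabla v\|^2\le Cn^2\sum_e|\delta_ev|^2\qquad\forall v\in V_h,$$

and $\kappa_h\le Cn^2$. An estimate (10) with $0\le\gamma<1/4$ would give $\sqrt n\le Cn^{2\gamma}$ for all large $n$, which is false.

For the last assertion, let $R\to0$ and choose $n$ large enough for each $R$. The convergence in $H^1(\Omega)$ follows from (3), (5) and density. □

**Remark 1.** The divergence is not caused by a lack of regularity: if $\Omega$ is an equilateral triangle, $y$ is a cubic polynomial.

**Remark 2.** The growth $\sqrt n$ is the largest possible on a mesh with $n$ vertices. Let $s_1<\dots<s_k$ be the nodal values of a scalar $v\in V_h$. Each interval $[s_i,s_{i+1}]$ lies in the range of $v$ on some edge. Applying Lemma 2 to the truncation of $v$ at these two levels and adding, we get $\sum_i(s_{i+1}-s_i)^2\le C_0^2\|\nabla v\|^2$. Hence $\max v-\min v\le C_0\sqrt n\,\|\nabla v\|$.

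## 3. Convergence of the discretized control problems

We treat distributed and boundary controls together. In the Dirichlet case we set $X=\Omega$, and in the Neumann case $X=\Gamma$. For $u\in L^\infty(X)^N$, let $y_u$ and $y_h(u)$ be the solutions of (1) and (2) with $\langle f_0,z\rangle=\int_Xu\cdot z$. This functional has the form (13). The control problem is

$$(\mathrm P_\delta)\quad\begin{cases}\min J(u)=\displaystyle\int_XL(x,y_u,u)\\[1mm] u\in K,\quad g(x,y_u(x))\le\delta\quad\forall x\in\bar\Omega .\end{cases}$$

Its discrete version $(\mathrm P_{\delta h})$ consists in minimizing $J_h(u)=\int_XL(x,y_h(u),u)$ over $u\in K_h$, subject to $g(x,y_h(u)(x))\le\delta$ at the vertices of $\mathcal T_h$. Following [6], we make these assumptions.

1. $K\subset L^\infty(X)^N$ is nonempty, convex, bounded and weakly\* closed.
2. $g$ is continuous. $L$ is a Carathéodory function, convex in $u$, and bounded by an integrable function of $x$ on each bounded set of values $(y,u)$.
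3. The sets $K_h$ are nonempty, closed, finite dimensional and uniformly bounded in $L^\infty(X)^N$. Each element of $K$ is an $L^1$ limit of elements $u_h\in K_h$, and each weak\* limit of such elements, as $h\to0$, belongs to $K$.

Let $\delta_0$ be the infimum of the values $\delta$ for which $(\mathrm P_\delta)$ has admissible controls. The following notion is due to E. Casas and M. Mateos [6].

**Definition 2.** $(\mathrm P_\delta)$ is *weakly stable on the left* if $\inf(\mathrm P_{\delta'})\to\inf(\mathrm P_\delta)$ as $\delta'\nearrow\delta$.

As they observe, the optimal value is monotone in $\delta$, so this property fails for at most countably many $\delta>\delta_0$.

**Lemma 6.** *Assume (H1)–(H3) and (14), and let $u_h\to u$ weakly\* in $L^\infty(X)^N$. Then $y_{u_h}$ and $y_h(u_h)$ converge uniformly to $y_u$, and $J(u)\le\liminf J_h(u_h)$. If also $u_h\to u$ in $L^1(X)$, then $J_h(u_h)\to J(u)$.*

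*Proof.* By compactness, $u_h\to u$ in $V'$, so $y_{u_h}\to y_u$ in $H^1(\Omega)$. Lemma 5 and interpolation give convergence in $W^{1,p}(\Omega)$ for some $p>2$. By Theorem 1,

$$\|y_h(u_h)-y_{u_h}\|_{L^\infty(\Omega)}\le C\Big(\|y_{u_h}-y_u\|_{W^{1,p}(\Omega)}+\inf_{\chi\in V_h}\|y_u-\chi\|_{W^{1,p}(\Omega)}\Big)\to0 .$$

Dominated convergence now shows that $J_h(u_h)-\int_XL(x,y_u,u_h)\to0$. On closed balls of $L^\infty(X)^N$, the functional $v\mapsto\int_XL(x,y_u,v)$ is convex and $L^1$-continuous, hence weakly lower semicontinuous. Both assertions on $J_h$ follow. □

With this lemma, the argument of [6, Theorem 11] carries over to systems and to degenerate triangulations.

**Theorem 4.** *Assume (H1)–(H3), (14) and assumptions 1–3. Let $\delta>\delta_0$ and let $(\mathrm P_\delta)$ be weakly stable on the left. Then $(\mathrm P_{\delta h})$ has a solution $u_h$ for all small $h$, and*

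$$\lim_{h\to0}J_h(u_h)=\inf(\mathrm P_\delta).$$

*The family $\{u_h\}$ has weak\* accumulation points as $h\to0$. Each of them solves $(\mathrm P_\delta)$, and along the corresponding subsequence the discrete states converge uniformly.*

*Proof.* Take $\delta'\in(\delta_0,\delta)$, a control $u'$ admissible for $(\mathrm P_{\delta'})$, and $u_h'\in K_h$ with $u'_h\to u'$ in $L^1(X)$. By Lemma 6, $u_h'$ is admissible for $(\mathrm P_{\delta h})$ when $h$ is small. The discrete admissible set is then nonempty and compact, so a solution $u_h$ exists. Moreover,

$$\limsup_{h\to0}J_h(u_h)\le\lim_{h\to0}J_h(u_h')=J(u').$$

Taking the infimum over $u'$ and letting $\delta'\nearrow\delta$, we obtain $\limsup J_h(u_h)\le\inf(\mathrm P_\delta)$.

Every subsequence of $\{u_h\}$ has a further subsequence that converges weakly\* to some $\bar u\in K$. The corresponding states converge uniformly by Lemma 6, and the vertices become dense in $\bar\Omega$. Hence $\bar u$ is admissible for $(\mathrm P_\delta)$. Along this subsequence, $\inf(\mathrm P_\delta)\le J(\bar u)\le\liminf J_h(u_h)$, which completes the proof. □

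The bound on $\kappa_h$ cannot be omitted here either.

**Example 1.** Let $-\Delta y_u=u$ in $\Omega$ and $y_u=0$ on $\Gamma$. Let $K=K_h$ be the set of constant functions with values in $[0,1]$. Take $L=(u-1)^2$, $g=|y|$ and $\delta>\|y_1\|_{L^\infty(\Omega)}$, where $y_1$ is the state for $u=1$. The problem is convex and weakly stable on the left, and its solution is $\bar u=1$. On the last sequence of triangulations in Theorem 3 we have $R_h\to0$, but the discrete optimal controls satisfy

$$u_h=\min\Big\{1,\ \frac{\delta}{\|y_h(1)\|_{L^\infty(\Omega)}}\Big\}\longrightarrow0 .$$
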